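# The Collusion Threshold of Differentially Private Resource Allocation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An allocator with $k$ identical resources can reveal that a client is present by rejecting someone else. Recent private allocators are designed for an attacker who controls every client except the victim. We ask how the cost of privacy depends on the number $m$ of clients she controls, when the number of honest clients is arbitrary and the capacity may never be exceeded.

For one round under pure $\epsilon$-differential privacy, there is a sharp threshold at $m^*=(1-e^{-\epsilon})(k+1)$. Up to $m^*$, it suffices to waste $1/(e^\epsilon-1)$ resources in expectation. For fixed $\epsilon$, once $m$ exceeds $m^*$ by a constant factor, every allocator wastes $\Omega(k)$. For $\epsilon\le1$ and $0\le\delta\le\min(\epsilon,m/k)/250$, we determine the optimal waste under $(\epsilon,\delta)$-privacy up to absolute constants, for all $k$ and $m$. Under pure privacy, a new allocator is within an additive $1/(e^\epsilon-1)$ of optimal in an explicit range above the threshold. Finally, for $\epsilon\le1$ and a known bound on the number of requests, a capacity of $m/\epsilon$ times logarithmic factors permits near-optimal allocation of arbitrary bundles of many resource types.

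## KEYWORDS

Differential Privacy; Resource Allocation; Collusion; Lower Bounds

## 1 INTRODUCTION

Resource allocation (RA) creates a side channel. A client who is refused a resource learns that others asked for it, and this is enough to break the guarantees of metadata-private messengers [2]. A private allocator must therefore sometimes refuse a request that it could have served. We call the resources lost in this way *waste*.

**Existing Resource Allocators.** Angel, Kannan and Ratliff [1] add a noisy number of dummy requests and then hold a lottery. Their allocator, AKR, satisfies $(\epsilon,\delta)$-differential privacy (DP). Chen et al. [5] observe that the attacker sees only her own lottery results. They use this to obtain pure DP, and report better utility than AKR for $k$ between 10 and 20. Their attacker controls at least $k$ clients, and the victim is the only honest one. They remark that further honest requests should allow less noise.

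This leaves a basic question: *how many clients must the attacker control before privacy becomes expensive?*

**Our Solution.** We bound the attacker's coalition by $m$ and optimize over all allocators. Put

$$m^*=(1-e^{-\epsilon})(k+1),\qquad \gamma=\max\{0,\,1-m^*/m\}.$$

Thus $\gamma$ is the fraction of the coalition in excess of $m^*$. For $\epsilon\le1$ and $0\le\delta\le\min(\epsilon,m/k)/250$, we prove that the optimal worst-case waste is

$$\Theta\left(\min\left\{k,\ \frac1\epsilon+\gamma\min\left(\gamma k,\ \frac{\ln(\epsilon/\delta)}{\epsilon}\right)\right\}\right).\tag{1}$$

The threshold comes from one test: the attacker checks whether all her requests were served. In a lottery that is just full, one more request multiplies the probability of this event by $1-m/(k+1)$. Privacy permits a factor of $e^{-\epsilon}$.

Above the threshold, the allocator must hold resources back and release them gradually as the load grows. Our main technical lemma gives a condition under which a release schedule that defeats this one test, together with geometric dummies, defeats every test.

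**Contributions.**

- We prove the sharp threshold for every fixed $\epsilon$ (Theorem 4) and the tight bound (1) (Theorem 5).
- We give a tapered allocator, TAP. Under an explicit condition, no pure-DP allocator can guarantee to serve more than $1/(e^\epsilon-1)$ additional requests at any load that the condition covers (Theorem 3). This yields exact leading constants in two regimes (Theorem 6).
- We show that $m/\epsilon$ remains the critical capacity, up to logarithmic factors, for all-or-nothing bundles of many resource types. This is an existence result for $\epsilon\le1$, fixed accuracy and a bounded number of requests (Theorem 7).

## 2 BACKGROUND

### 2.1 Problem Definition

**RA Parties and Procedure.** There is an infinite set of potential clients. In one round, a finite set $D$ of them each request one resource. We call $|D|$ the *load*. A trusted allocator $\mathcal M$ serves a random subset $\mathcal M(D)\subseteq D$, with $|\mathcal M(D)|\le k$ always. Its waste on $D$ is

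$$\min(|D|,k)-\mathbb E|\mathcal M(D)|.$$

**Adversary Model.** The attacker sees the outcomes of at most $m\ge1$ requests. She may know exactly which honest clients are present, apart from the victim. There need not be any.

| Notation | Description |
|---|---|
| $k$, $m$ | Capacity and bound on the coalition |
| $n$, $d$, $N$ | Numbers of real requests, random dummies and lottery tickets |
| $\theta$, $m^*$ | $1-e^{-\epsilon}$ and $\theta(k+1)$ |
| $L$ | $\ln(\epsilon/\delta)$, equal to $\infty$ when $\delta=0$ |
| $(x)_c$ | $x(x-1)\cdots(x-c+1)$ |

Table 1: Notation.

### 2.2 A Primer on Differential Privacy

We use the coalition privacy of Kannan et al. [11], with neighbors that differ by adding one request. Throughout, $\epsilon>0$.

**Definition 1.** *An allocator is $(\epsilon,\delta,m)$-private if, for every $D$, every $D'=D\cup\{v\}$ with $v\notin D$, every $C\subseteq D$ with $|C|\le m$, and every event $E$,*

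$$\Pr[\mathcal M(D)\cap C\in E]\le e^\epsilon\Pr[\mathcal M(D')\cap C\in E]+\delta,$$

*and the same holds with $D$ and $D'$ exchanged.*

Let $W=W(k,m,\epsilon,\delta)$ be the infimum, over these allocators, of the worst-case waste.

**Group Privacy.** Suppose that $j$ requests outside $C$ are added, or that $j$ are removed. Iterating Definition 1 shows that the probabilities $P,P'$ of an event before and after satisfy

$$P\le e^{\epsilon j}\bigl(P'+\delta\min(j,1/\epsilon)\bigr).\tag{2}$$

**Tail Bounds.** A sum $Y$ of independent $[0,1]$ variables with mean $\mu$ satisfies $\Pr[Y\le\mu/2]\le e^{-\mu/8}$. This also holds for hypergeometric $Y$ [8]. If $\mu\le(1-\eta)k$, the independent sum satisfies $\Pr[Y\ge k]\le e^{-\eta^2k/2}$.

### 2.3 Allocation with Dummy Requests

The analysis in [5] compares the loads $k$ and $k+1$. It relies on Theorem 4 of that paper, which identifies $m=k$ as the strongest attack by examining one direction of the likelihood ratio.

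We do not use this reduction, because the other direction can grow with $m$. For example, take exactly $k$ dummies and no other honest client. The victim multiplies the probability that the attacker wins nothing by $(k+1)(m+1)/(m+k+1)$. Definition 1 covers both directions at every load.

## 3 MODELING RESOURCE ALLOCATION

### 3.1 Design Space

An allocator may use client identities, but this does not help in the worst case. Restrict it to a large finite set of clients, and relabel them by a uniformly random permutation. This preserves privacy and replaces the waste at each load by its average over request sets of that size.

For lower bounds we may therefore assume that, at load $n$, the allocator draws a number $X_n\le\min(n,k)$ and serves a uniform subset of that size. A coalition of size $c\le n$ is then entirely served with probability

$$A_n=\frac{\mathbb E[(X_n)_c]}{(n)_c}\le\frac{(k)_c}{(n)_c}.\tag{3}$$

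Our upper bounds use a *schedule*, which is a sequence of random integers $0\le Z_N\le\min(N,k)$. The lottery at $N$ picks $Z_N$ of $N$ tickets uniformly. The *padded allocator* with starting point $N_0$ works as follows.

- Draw $d$ with $\Pr[d=i]=\theta e^{-\epsilon i}$ for $i\ge0$.
- Add dummies to the $n$ real requests until there are $N=\max(n,N_0)+d$ tickets.
- Run the lottery at $N$ and serve the real winners.

### 3.2 Privacy Modeling

Let $V_N$ be the law of the outcomes of $c$ fixed tickets in the lottery at $N$. Given $x$ winners and $r=N-x$ losers, a particular pattern with $z$ losses has probability

$$\frac{(x)_{c-z}(r)_z}{(N)_c}.\tag{4}$$

If $Z_N=Z_{N+1}=k$, every pattern that is possible at $N$ therefore satisfies

$$\frac{V_{N+1}}{V_N}=\left(1-\frac c{N+1}\right)\frac{r+1}{r+1-z}\ \ge\ 1-\frac c{N+1}.\tag{5}$$

Padding supplies one direction of privacy, so the schedule needs to supply only the other.

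**Lemma 1.** *Suppose that for all $N\ge N_0$ we have $\mathbb EZ_{N+1}\ge\mathbb EZ_N$, and*

$$V_N(E)\le e^\epsilon V_{N+1}(E)+\delta\tag{6}$$

*for all $c\le\min(m,N)$ and all events $E$. Then the padded allocator is $(\epsilon,\delta,m)$-private. At each load $n\ge N_0$, it serves at least $\mathbb EZ_n-1/(e^\epsilon-1)$ requests in expectation. If $N_0=k$, its waste at every load is at most $k-\mathbb EZ_k+1/(e^\epsilon-1)$.*

*Proof.* For $n\ge N_0$, the coalition's view has law $P_n=\sum_i\theta e^{-\epsilon i}V_{n+i}$. Since $P_n=\theta V_n+e^{-\epsilon}P_{n+1}$, we have $P_{n+1}\le e^\epsilon P_n$. Averaging (6) gives the other direction. For $n<N_0$, the views at $n$ and $n+1$ have the same law.

When $n\ge N_0$, at most $d$ winners are dummies, and $\mathbb Ed=1/(e^\epsilon-1)$. When $n<N_0=k$, the waste is $n/k$ times the waste at load $k$. □

### 3.3 Attacker's Strategy

Our lower bounds use only the event that the whole coalition is served, and its complement.

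**Theorem 1.** *Every $(\epsilon,\delta,m)$-private allocator has a set of $k$ requests on which its waste $w$ satisfies the following.*

*(a) If $\epsilon\le1$ and $\delta\le\min(\epsilon,m/k)/250$, then $w\ge\min(k,1/\epsilon)/60$.*

*(b) Let $c$ be an integer with $m^*<c\le\min(m,k)$, and put $\gamma_c=1-m^*/c$. For every integer $0\le j\le\frac12\min(\gamma_ck,L/\epsilon)$,*

$$w\ge\frac{k+1-c}{2}\min\left\{1,\ \frac{\epsilon\gamma_cj/2-\ln2}{c}\right\}.$$

*Proof.* Symmetrize over $2k$ clients. It suffices to bound $w=k-\mathbb EX_k$.

(a) Take $j=\min(k,\lceil1/\epsilon\rceil)$ and $c=\min(m,\lfloor k/j\rfloor)$. Then $\epsilon j\le2$, $cj\le k$ and $c\ge\min(m,\epsilon k/4)$. A union bound gives $1-A_k\le cw/k$. By (3),

$$1-A_{k+j}\ge1-e^{-cj/(2k)}\ge\frac{cj}{4k}.$$

Now (2) gives $cj/(4k)\le e^2(cw/k+j\delta)$. Since $\delta k/c\le4/250$, we obtain $w\ge j\bigl(1/(4e^2)-4/250\bigr)\ge j/60$.

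(b) For $1\le i\le j$,

$$\frac c{k+i}\ge\frac{\theta}{(1-\gamma_c)(1+\gamma_c/2)}\ge\theta(1+\gamma_c/2).$$

Hence $e^\epsilon\bigl(1-\frac c{k+i}\bigr)\le1-(e^\epsilon-1)\gamma_c/2\le e^{-\epsilon\gamma_c/2}$. By (3), $A_{k+j}\le\prod_{i=1}^j\bigl(1-\frac c{k+i}\bigr)$. Also $\delta/\epsilon\le e^{-2\epsilon j}$. So (2) gives

$$A_k\le e^{-\epsilon\gamma_cj/2}+e^{-\epsilon j}\le2e^{-\epsilon\gamma_cj/2}.$$

The function equal to $(x)_c$ for $x\ge c-1$, and to zero below, is convex. If $w\le(k+1-c)/2$, Jensen's inequality gives

$$A_k\ge\frac{(k-w)_c}{(k)_c}\ge\left(1-\frac w{k+1-c}\right)^c\ge\exp\left(-\frac{2cw}{k+1-c}\right).$$

Comparing the two bounds on $A_k$ proves the claim. □

## 4 NOISY MECHANISMS

### 4.1 One-sided Geometric Mechanism (GEO)

Take $Z_N=\min(N,k)$ and $N_0=0$. This is the GEO mechanism of [5], with starting point zero and parameter $\theta$.

**Theorem 2.** *If $m\le m^*$, GEO is $(\epsilon,0,m)$-private and its waste is at most $1/(e^\epsilon-1)$.*

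*Proof.* For $N<k$, every ticket wins at both $N$ and $N+1$. For $N\ge k$, the ratio (5) is at least $1-m/(k+1)\ge e^{-\epsilon}$. Apply Lemma 1. □

### 4.2 Tapered Mechanism (TAP)

Now let $m^*<m\le k$. For $N\ge m$, define

$$g_N=e^{-\epsilon}\frac{N+1}{N+1-m},\qquad N^*=\lceil m/\theta\rceil-1.$$

Then $N^*>k$, and $g_N>1$ exactly when $N<N^*$. By (5), releasing all $k$ resources satisfies (6) with $\delta=0$ from $N^*$ onward.

Let $F$ be the piecewise linear interpolation of $x\mapsto(x)_m$ on the nonnegative integers. It is convex, and it is strictly increasing on $[m-1,\infty)$. Choose an integer endpoint $T\in[k,N^*]$. Set $\xi_N=k$ for $N\ge T$, and for $m\le N\le T$ define $\xi_N$ by

$$\frac{F(\xi_N)}{(N)_m}=\min\left\{1,\ e^{\epsilon(T-N)}\frac{(k)_m}{(T)_m}\right\}.\tag{7}$$

Equivalently, $F(\xi_N)=\min\{(N)_m,\ (k)_m/\prod_{i=N}^{T-1}g_i\}$. Thus $\xi_N$ is nondecreasing and at most $\min(N,k)$.

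TAP is the padded allocator with $N_0\ge m$ in which $Z_N$ is $\xi_N$ rounded randomly to a neighboring integer, so that $\mathbb EZ_N=\xi_N$. The left side of (7) is then the probability that $m$ given tickets all win.

**Lemma 2.** *Let $m\le N<T$ and $x=\lfloor\xi_N\rfloor$. If*

$$\frac{x+2}{m}\ln g_N\le\frac{x+1-m}{N+1-m},\tag{8}$$

*then (6) holds at $N$ with $\delta=0$.*

The proof is in Appendix A.1. It shows that no pattern loses probability faster than the pattern in which every ticket wins. Since $\ln g_N\le m/(N+1-m)-\epsilon$, a sufficient condition for (8) is

$$m(m+1)\le\epsilon(x+2)(N+1-m).\tag{9}$$

**Theorem 3.** *Let $m^*<m\le k$ and $T=N^*$.*

*(a) For each $n\ge m$, every $(\epsilon,0,m)$-private allocator has a set of $n$ requests of which it serves at most $\xi_n$ in expectation.*

*(b) If (8) holds for $N_0\le N<T$, then TAP is $(\epsilon,0,m)$-private. It serves at least $\xi_n-1/(e^\epsilon-1)$ requests in expectation at every load $n\ge N_0$.*

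*Proof.* Part (a) is trivial for $n\ge T$. For $n<T$, symmetrize and apply (2) and (3) to the loads $n$ and $T$, with $c=m$. This bounds $A_n$ by the right side of (7). By Jensen's inequality, $F(\mathbb EX_n)\le(n)_mA_n\le F(\xi_n)$, which proves (a).

Part (b) follows from Lemma 1, using Lemma 2 below $T$ and (5) from $T$ onward. □

Condition (8) holds near the threshold. When $\delta>0$, the taper can also end earlier. Appendix A.2 proves both facts in the following form.

**Lemma 3.** *Let $\epsilon\le1$, $0<\gamma\le1/10$, $k\ge25$ and $0\le\delta\le\epsilon/250$. Take $N_0=k$ and $T=\min(N^*,k+\lceil16L/\epsilon\rceil)$. Then (8) holds for $k\le N<T$, and TAP is $(\epsilon,\delta,m)$-private with waste $O(1/\epsilon+\gamma\min(\gamma k,L/\epsilon))$.*

### 4.3 Truncated Double Geometric Mechanism

Far above the threshold, a known mechanism [4] suffices when $\delta>0$. Let $b=\lceil\ln(1+\epsilon/\delta)/\epsilon\rceil$. Add $d\in\{0,\dots,2b\}$ dummies with probability proportional to $e^{-\epsilon|d-b|}$, and draw $\min(n+d,k)$ winners.

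Each endpoint of the noise has probability at most $\epsilon/(e^{\epsilon b}-1)\le\delta$, so $n+d$ is $(\epsilon,\delta)$-DP. The coalition's view is a post-processing of $n+d$. The allocator is therefore private for every $m$, and its waste is at most $\mathbb Ed=b$.

## 5 EVALUATION

We evaluate the mechanisms analytically against the lower bounds.

### 5.1 Optimal Waste

**Theorem 4.** *Fix $\epsilon>0$ and $\rho>0$. Let $\delta=0$, $m=\lfloor\rho k\rfloor$ and $k\to\infty$. If $\rho\le1-e^{-\epsilon}$, then $W\le1/(e^\epsilon-1)$. If $\rho>1-e^{-\epsilon}$, then $W=\Theta(k)$.*

*Proof.* The first claim is Theorem 2. For the second, choose $\theta<\rho'<\min(\rho,1)$. Apply Theorem 1(b) with $c=\lfloor\rho'k\rfloor$ and $j=\lfloor\gamma_ck/2\rfloor$. Both $k+1-c$ and $\gamma_cj$ grow linearly in $k$. □

**Theorem 5.** *For all $k,m\ge1$, $0<\epsilon\le1$ and $0\le\delta\le\min(\epsilon,m/k)/250$,*

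$$W=\Theta\left(\min\left\{k,\ \frac1\epsilon+\gamma\min\left(\gamma k,\frac L\epsilon\right)\right\}\right),$$

*with absolute implied constants.*

*Proof. Upper bound.* Serving nobody gives $W\le k$, which also settles $k<25$. Use Theorem 2 if $\gamma=0$, and Lemma 3 if $0<\gamma\le1/10$. If $\gamma>1/10$, it suffices that $W=O(\min(k,L/\epsilon))$. This follows from $W\le k$ and Section 4.3.

*Lower bound.* Theorem 1(a) settles the cases $\gamma=0$ and $k\le12/\epsilon$. Otherwise it gives $W\ge1/(60\epsilon)$, and $m^*\ge6$ because $\theta\ge\epsilon/2$.

Take $c=\min(m,\lfloor4m^*/3\rfloor)$. Then

$$\gamma/7\le\gamma_c\le1/4,\qquad c\le\tfrac43\epsilon(k+1),\qquad k+1-c\ge(k+1)/7.$$

Put $J=\min(\gamma_ck,L/\epsilon)$ and $j=\lfloor J/2\rfloor$. Theorem 1(b), together with $W\ge0$, gives

$$W\ge\min\left\{\frac k{14},\ \frac{\gamma_cJ}{76}-\frac1{20\epsilon}\right\}.$$

Since $3W\ge1/(20\epsilon)$, either $W\ge k/14$ or $4W\ge\gamma_cJ/76$. Finally, $\gamma_cJ\ge\gamma\min(\gamma k,L/\epsilon)/49$. □

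Some restriction on $\delta$ is necessary. By (5), a lottery without dummies is private at $\delta=m/(k+1)$, and it wastes nothing.

### 5.2 Leading Constants

**Theorem 6.** *Let $\delta=0$.*

*(a) If $\epsilon$ is fixed, $\gamma\to0$ and $\gamma^2k\to\infty$, then*

$$W=(1+o(1))\,\frac{e^\epsilon-1}{2\epsilon}\,\gamma^2k.$$

*(b) If $\epsilon\to0$, $\epsilon k\to\infty$ and $m/(\epsilon k)\to\beta\in(1,\infty)$, then*

$$W/k\to1-\frac{e^{1-1/\beta}}{\beta}.$$

*More generally, at a load $n$ with $n/k\to t>0$, the best guaranteed expected utilization tends to*

$$u(t)=\begin{cases}\min\{t,\ (t/\beta)e^{1-t/\beta}\},&t\le\beta,\\1,&t\ge\beta.\end{cases}$$

*For each $t_0>0$, one instance of TAP attains $u(t)$ for all $t\ge t_0$.*

Here utilization is the number of served requests divided by $k$. The proof is in Appendix A.3.

**Examples.** With $k=1000$ and $\epsilon=1$, pure privacy against 632 colluding clients costs less than $0.59$ resources. In the limit of part (b), a coalition at twice the threshold forces about 18% of the capacity to be wasted. At ten times the threshold, it forces about 75%.

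**Comparison with Existing Allocators.** Suppose that an allocator is $\epsilon$-DP against every attacker allowed in [5], that is, for every $m\ge k$. It then satisfies Definition 1 at all loads of at least $k$, and Theorem 1 uses no other loads. For fixed $\epsilon$, it must therefore waste $\Omega(k)$ resources on $k$ requests, whatever noise it uses.

The waste of AKR is at most its expected number of dummies, which does not depend on $k$. So for fixed $\epsilon$ and $\delta>0$, the advantage of pure DP reported in [5] must reverse as $k$ grows. Against coalitions below the threshold, pure DP stays cheap at every scale.

## 6 DISCUSSION

### 6.1 Other Settings

Chen et al. also discuss requests that cannot be partly fulfilled, and several resource types. For the latter they propose adding the privacy losses of the types. Against a bounded coalition this cost can be avoided.

Let there be $R$ types, each of capacity $k$, and a public bound $H$ on the number of requests. Request $i$ asks for a bundle $a_i\in[0,1]^R$ and receives all of it or nothing. Let $\mathrm{OPT}$ be the largest number of requests that fit together. Definition 1 now ranges over request sets of size at most $H$, with an arbitrary bundle for the victim.

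**Theorem 7.** *Let $\epsilon\le1$ and $0<\eta\le1/10$. If*

$$k\ge\frac{2m}{\epsilon\eta^2}\ln^2\frac{2RH}{\eta},$$

*there is an $(\epsilon,0,m)$-private allocator that never exceeds any capacity and serves at least $(1-10\eta)\mathrm{OPT}$ requests in expectation.*

The proof is in Appendix A.4. The factor $m/\epsilon$ is necessary already for one type, unit requests and $H\ge2k$. Indeed, the lower bound of Theorem 5 uses only loads up to $2k$. For $\eta$ below an absolute constant, it forces $m<2m^*\le2\epsilon(k+1)$.

### 6.2 Limitations

All results concern one round. They assume that the bound $m$ is valid, so an attacker who can create identities freely is above the threshold. Outside the range of condition (8), we do not determine the leading constant of the waste. The allocator of Theorem 7 solves an exponentially large linear program, and we do not claim an efficient implementation.

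## 7 RELATED WORK

**Joint and Coalition DP.** Joint DP [12] protects a client against all the others. Kannan et al. [11] separate it from marginal DP, the case $m=1$, in exchange markets. They propose the intermediate coalition notion for future work. To our knowledge, neither a threshold in $m$ nor the optimal waste as a function of $m$ was known for RA.

**Private Matching and Allocation.** Hsu et al. [9] introduced jointly private matching. Huang and Zhu [10] obtain additive error $\eta n$ for packing under approximate joint DP, with capacity $\tilde O(\sqrt R/(\eta\epsilon))$. Yang et al. [15] study private online allocation. Theorem 7 is incomparable with the result of [10]. It assumes a bounded coalition and one bundle per client, and it gives pure privacy, a multiplicative guarantee and polylogarithmic dependence on $R$. Its exponential prices are a standard device in packing. Its rounding step uses a duality between limited independence and low-degree polynomials, as in Austrin and Håstad [3].

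**Biased Noise.** Nonnegative padding is studied in [4, 6]. It is known that subsampling supplies one direction of DP [7, 13]. In particular, Murakami et al. [14] combine subsampling with one-sided geometric dummies to obtain pure DP for histograms. Theorem 2 is the lottery analogue of this idea, with the coalition acting as the sample. Our main additions are the converse for all allocators and the matching mechanisms beyond the threshold.

## 8 CONCLUSION

The cost of private allocation changes sharply when the attacker controls $(1-e^{-\epsilon})(k+1)$ clients. Below this point, geometric dummies give pure privacy at a cost independent of the capacity. Just above it, the unavoidable waste grows quadratically in the excess, and a gradual release of resources is optimal up to an additive constant. It remains open how this threshold behaves over many rounds.

## A PROOFS FOR THE MECHANISMS

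### A.1 Privacy of the Taper (Lemma 2)

It suffices to take $c=m$, since smaller views are marginals. Write $V_N(z)$ for the probability of a particular pattern with $z$ losses. By (7), $V_{N+1}(0)\ge e^{-\epsilon}V_N(0)$. If $\xi_N=N$, no other pattern occurs at $N$, and we are done.

Assume $\xi_N<N$. Then $F(\xi_{N+1})=g_NF(\xi_N)$. Since $g_N>1$, condition (8) forces $x\ge m$. We will show that

$$\frac{V_{N+1}(z)}{V_{N+1}(0)}\ge\frac{V_N(z)}{V_N(0)}\qquad(1\le z\le m),\tag{10}$$

which implies the lemma.

**Reweighting.** Let $\tilde Z_N$ have the law of $Z_N$ reweighted by $(Z_N)_m/F(\xi_N)$. It is supported on $\{x,x+1\}$. Write $s_N\in[x,x+1)$ for its mean, and define $\tilde Z_{N+1}$ and $s_{N+1}$ in the same way. By (4),

$$\frac{V_N(z)}{V_N(0)}=\mathbb E\,\psi(\tilde Z_N-m,\ N-\tilde Z_N),\qquad\psi(h,r)=\frac{(r)_z}{(h+z)_z},$$

and similarly at $N+1$.

**The mean moves slowly.** Let $G$ interpolate $i\mapsto1/(i)_m$ linearly on the integers $i\ge m$. Then

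$$G(s_N)=\mathbb E[1/(\tilde Z_N)_m]=1/F(\xi_N),$$

and similarly at $N+1$. Since $G$ decreases, $p=s_{N+1}-s_N$ is positive. On $(i,i+1)$ we have $-G'=\frac m{i+1}G(i)\ge\frac m{i+1}G$. Hence

$$\ln g_N=\ln G(s_N)-\ln G(s_{N+1})\ge\frac{m\min(p,1)}{x+2}.$$

Put $h=x-m\ge0$ and $r=N-x\ge1$. The right side of (8) is less than one, so (8) gives

$$p\le\frac{h+1}{h+1+r}.\tag{11}$$

**Coupling.** If $z>r$, then $V_N(z)=0$ and (10) is trivial. Otherwise, take $U$ uniform on $[0,1)$ and set $\tilde Z_N=\lfloor s_N+U\rfloor$ and $\tilde Z_{N+1}=\lfloor s_{N+1}+U\rfloor$.

The argument of $\psi$ starts at $(h,r)$ or $(h+1,r-1)$. With probability $p$ its first coordinate increases by one. Otherwise its second coordinate does. Direct calculation gives

$$\psi(h,r+1)-\psi(h,r)=\frac{z\,(r)_{z-1}}{(h+z)_z},\qquad \psi(h,r)-\psi(h+1,r)=\frac{z\,(r)_z}{(h+z+1)_{z+1}}.$$

Both expressions are nondecreasing in $r$ and nonincreasing in $h$. Put $B=z\,\psi(h+1,r)$. From either starting point, increasing the second coordinate gains at least $B/r$, and increasing the first loses at most $B/(h+1)$. By (11), the expected change is at least

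$$B\left(\frac{1-p}{r}-\frac p{h+1}\right)\ge0.$$

This proves (10). □

### A.2 The Taper Near the Threshold (Lemma 3)

**General estimates.** These hold for any $\epsilon$, any $m^*<m\le k$ and any endpoint $T\in[k,N^*]$. Write $\alpha=m/(k+1)=\theta/(1-\gamma)$ and $w=k-\xi_k$. For $k\le N<T$,

$$\ln g_N\le g_k-1=\frac{\gamma m}{k+1-m}.$$

On $(i,i+1)$ we have $F'=\frac m{i+1}F(i+1)$, so $\ln F$ has slope at least $m/k$ on $(m-1,k)$. By (7),

$$\ln F(k)-\ln F(k-w)=\sum_{N=k}^{T-1}\ln g_N.\tag{12}$$

Together with $T<m/\theta=(k+1)/(1-\gamma)$, this gives

$$w\le\frac{\gamma(T-k)}{1-\alpha},\qquad T-k\le1+\frac{\gamma(k+1)}{1-\gamma}.\tag{13}$$

For $k\le N<T$ we have $k-w\le x+1\le k$ and $N+1\le(k+1)/(1-\gamma)$. Thus (8) follows from

$$\frac\gamma{1-\alpha}\le\frac{1-\alpha-(1+w)/(k+1)}{1-\alpha+\gamma/(1-\gamma)}.\tag{14}$$

**Privacy below $T$.** Under the hypotheses of Lemma 3, $\alpha<3/4$, so in particular $m\le k$. The left side of (14) is at most $2/5$. By (13) and $k\ge25$, we have $(1+w)/(k+1)\le1/10$. The right side of (14) is therefore at least

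$$\frac{1/4-1/10}{1/4+1/9}>\frac25.$$

So Lemma 2 gives (6) for $k\le N<T$.

**Privacy from $T$ onward.** For $N\ge N^*$, use (5). It remains to treat $T\le N<N^*$, which occurs only when $\delta>0$. Here $r=N-k\ge16L/\epsilon\ge2$.

Take $c=m$ and put $a=m/(N+1)\in(\theta,\alpha]$. Define

$$\kappa=1-e^\epsilon(1-a)=e^\epsilon(a-\theta)\le e\gamma a\le0.28a\le\epsilon.$$

By (5), a pattern can have $V_N>e^\epsilon V_{N+1}$ only if $z<\kappa(r+1)$. Even then, $V_N-e^\epsilon V_{N+1}\le\kappa V_N$.

Under $V_N$, the number of losses is hypergeometric with mean $\mu=mr/N\ge\epsilon r/2\ge8L$. Also $\kappa(r+1)\le\mu/2$. Hence, for every event $E$,

$$V_N(E)-e^\epsilon V_{N+1}(E)\le\epsilon e^{-\mu/8}\le\delta.$$

Lemma 1 now gives privacy and waste at most $w+1/\epsilon$. By (13) and the choice of $T$,

$$w\le4\gamma(T-k)=O\bigl(1+\gamma\min(\gamma k,L/\epsilon)\bigr).\qquad\square$$

### A.3 Leading Constants (Theorem 6)

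Take $T=N^*$ and $w=k-\xi_k$. Whenever (8) holds for $k\le N<T$, Theorem 3 and Lemma 1 give

$$w\le W\le w+\frac1{e^\epsilon-1}.$$

(a) Here $\alpha\to\theta<1$, and (13) gives $w=o(k)$. The two sides of (14) tend to $0$ and $1$, so (8) eventually holds. Uniformly for $k\le N<T$,

$$g_N-1=\frac{m-\theta(N+1)}{N+1-m}=(1+o(1))\,\frac{e^\epsilon-1}{k}\left(\frac m\theta-N-1\right)=o(1).$$

Since $T-k\sim\gamma k$, the sum in (12) is $(1+o(1))(e^\epsilon-1)\gamma^2k/2$, which tends to infinity. For integers $i=k-o(k)$,

$$\ln F(i)-\ln F(i-1)=-\ln(1-m/i)=\epsilon+o(1).$$

So the left side of (12) is $(\epsilon+o(1))w+O(1)$. This proves (a).

(b) Here $m=o(k)$, $T/k\to\beta$ and $\epsilon T/m\to1$. Also $F(\xi)^{1/m}=\xi+O(m)$. Fix $t_0>0$. Taking $m$-th roots in (7) gives $\xi_N/k=u(N/k)+o(1)$, uniformly for $N\ge t_0k$.

For these $N$, the left side of (9) is $O(\epsilon^2k^2)$ and the right side is $\Omega(\epsilon k^2)$. Thus Theorem 3 eventually applies with $N_0=\lceil t_0k\rceil$. Its additive error is $1/(e^\epsilon-1)=o(k)$. Taking $t_0=1$ gives the limit of $W/k$. □

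### A.4 Multiple Resource Types (Theorem 7)

We first compute service probabilities that change little when a request is added. We then round them so that any $m$ outcomes are independent while every capacity is respected.

**Prices.** Put $\Lambda=\ln(2RH/\eta)>2$, $K=\Lambda/\eta$ and $\tau=e^{-\Lambda}$. Let

$$\phi(s)=\frac1{1+e^{K(s-1+\eta)}}.$$

Since $K\ge2$, we have $s^2\phi(s)\le\tau$ for $s\ge1$. In particular, $s\phi(s)\le1$ and $s^2\phi(s)\le1$ for all $s\ge0$.

Given weights $t_i\in[0,1]$, we seek prices $\pi\in(0,\infty)^R$ such that

$$q_i=\langle\pi,a_i\rangle,\qquad x_i=\phi(\sqrt{q_i}),\qquad\ell=\sum_it_ix_ia_i,\qquad\pi_r=e^{K(\ell_r/k-1+3\eta)}.$$

These are the stationarity equations of

$$\sum_r\left[\frac kK(\pi_r\ln\pi_r-\pi_r)+k(1-3\eta)\pi_r\right]-\sum_it_i\int_0^{\langle\pi,a_i\rangle}\phi(\sqrt y)\,dy.$$

Because $\phi$ decreases, the Hessian satisfies $M\succeq(k/K)\,\mathrm{diag}(1/\pi_r)$. The function is coercive, and its $r$-th derivative tends to $-\infty$ as $\pi_r\to0$. So there is a unique solution, and it is differentiable in the weights. The allocator uses weight one for each request present.

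**Stability.** Raise the victim's weight $t_v$ from zero to one. Implicit differentiation gives $d\pi/dt_v=x_vM^{-1}a_v$. Since the entries of $a_i$ lie in $[0,1]$, we have $a_i^\top M^{-1}a_i\le Kq_i/k$. By Cauchy–Schwarz,

$$\left|\frac{dq_i}{dt_v}\right|\le\frac Kk\,x_v\sqrt{q_iq_v}\le\frac Kk\sqrt{q_i}.$$

So $\sqrt{q_i}$ changes by at most $K/(2k)$. Both $\ln\phi$ and $\ln(1-\phi)$ are $K$-Lipschitz. Hence $x_i$ and $1-x_i$ change by a factor of at most $e^{K^2/(2k)}\le e^{\epsilon/m}$.

**Load.** From now on all weights are one. Put $S=\sum_ix_i$ and $Q=\sum_iq_ix_i=\langle\pi,\ell\rangle$. Then $Q\le H$ and $Q\le S+H\tau$. If some $\ell_r$ exceeded $(1-2\eta)k$, we would have $\pi_r\ell_r>e^\Lambda>H$. So $\ell_r\le(1-2\eta)k$ for all $r$.

**Utility.** Assume that some request is present, so that $\mathrm{OPT}\ge1$. Let $O$ be an optimal set. For every $i$,

$$1-q_i\le\max(1-q_i,0)\,x_i+4\eta.$$

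Indeed, either $\sqrt{q_i}\le1-2\eta$ and $x_i\ge1-\tau$, or $1-q_i\le4\eta$. Also $\max(1-q_i,0)\,x_i\le(1-q_i)x_i+\tau$. Sum the first inequality over $O$ and the second over all requests to get

$$(1-4\eta)\mathrm{OPT}\le\sum_{i\in O}q_i+S-Q+H\tau.$$

Each type has either $\ell_r\ge(1-4\eta)k$ or $\pi_r\le\tau$, and $O$ uses at most $\min(k,H)$ of it. Hence $\sum_{i\in O}q_i\le Q/(1-4\eta)+RH\tau$. Using $Q\le S+H\tau$, we obtain

$$S\ge(1-4\eta)^2\mathrm{OPT}-2RH\tau\ge(1-9\eta)\mathrm{OPT}.$$

**Rounding.** Put $\sigma=\eta/(2H)$. Let $\nu$ be the product law on $\{0,1\}^D$ with marginals $\sigma+(1-2\sigma)x_i$. These marginals and their complements still change by a factor of at most $e^{\epsilon/m}$. So under $\nu$, the view of any $m$ clients is $\epsilon$-DP. The expected number served is at least $(1-10\eta)\mathrm{OPT}$, and each expected load is at most $(1-\eta)k$.

Let $\mathcal F$ be the set of feasible outcomes, and put $\Gamma=(1+H/\sigma)^m$. Since $2R\Gamma\le e^{2m\Lambda}$,

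$$\nu(\mathcal F^c)\le Re^{-\eta^2k/2}\le Re^{-m\Lambda^2}<\frac1{2\Gamma}.$$

We claim that some law supported on $\mathcal F$ agrees with $\nu$ on every set of at most $m$ coordinates. Otherwise, a hyperplane separates the moments of $\nu$ of degree at most $m$ from those of all laws on $\mathcal F$. This gives a multilinear polynomial $f$ of degree at most $m$ with $\mathbb E_\nu f=0$ and $f>0$ on $\mathcal F$.

Expand $f$ in the orthonormal product basis $\{\chi_I\}$ of $\nu$. Since $\|\chi_I\|_\infty\le\sigma^{-|I|/2}$,

$$\|f\|_\infty\le\mathbb E_\nu|f|\sum_{|I|\le m}\sigma^{-|I|}\le\Gamma\,\mathbb E_\nu|f|.$$

But $f$ has mean zero and is negative only outside $\mathcal F$. Therefore

$$0<\mathbb E_\nu|f|\le2\nu(\mathcal F^c)\|f\|_\infty<\mathbb E_\nu|f|,$$

a contradiction.

The allocator samples from the law given by the claim. It is always feasible, and it has the same coalition views and expected utility as $\nu$. □
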